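# Online Mixture of Experts under a Secret Ballot: Minimax-Optimal Learning from Verdicts Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online mixture-of-experts problem when ballots are secret. In each round a learner selects a voting rule over $N$ independent experts of unknown competency, and is told only whether the collective verdict was correct. We prove that the minimax regret over $T$ rounds is $\Theta(\min\{T,N\sqrt T\})$, both for egalitarian committees and for weighted majority votes. The bounds match up to absolute constants, need no condition on the competencies, and are attained in polynomial time. The statistical upper bound holds for every family of aggregation rules that includes the one-member committees, whatever its size or form. Independence is essential: the regret can be exponential in $N$ even when every set of at most $N/2$ experts is independent.

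## 1 Introduction

A mixture of experts (MoE) combines several fallible predictors into one decision. When their errors are independent, a well-chosen committee can be far more accurate than its best member. The right committee and weights depend on the experts' competencies, which usually have to be learned while decisions are being made.

**Online Mixture of Experts:** Liu and Etesami [1] asked for online algorithms that compete with the best voting committee, a stronger benchmark than the best single expert. They gave an elimination algorithm for committees whose competencies are separated. For weighted votes they gave an $O(\sqrt{NT\log T})$ bound, under an additional assumption, using an integer program of exponential size. Although described as bandit algorithms, both methods observe a score for each expert consulted.

Such scores are unavailable when a panel votes in secret, when votes are tallied by secure aggregation, or when a hosted ensemble returns only its combined answer. The learner then receives one bit per round. Its mean is a nonlinear function of all the competencies, and there are exponentially many rules to compare. This leads to our question: *how quickly can the best collective decision rule be learned from the success or failure of the collective decision alone?*

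**Key Contributions:**

> **Exact Minimax Regret:** For egalitarian committees and for weighted majority votes, the minimax regret is $\Theta(\min\{T,N\sqrt T\})$, and a polynomial-time algorithm attains it (Theorems 2 and 3).

> **Arbitrary Aggregation Rules:** Regret $O(N\sqrt T)$ is achievable for any known family of rules containing the singletons. No monotonicity, symmetry, submodularity or gap is assumed (Theorem 1).

> **Necessity of Independence:** With correlated experts, the regret at long horizons is at least of order $2^{N/2}\sqrt T/N$ (Theorem 4).

## 2 Problem Setting

There are $N\ge2$ experts. A fresh context is drawn in each round, and $X\in\{0,1\}^N$ records which experts answer it correctly. Except in Theorem 4, the coordinates of $X$ are independent. Their unknown means $p\in[0,1]^N$ are the *competencies*.

**Aggregation rules:** A rule $a$ is described by a known function $f_a:\{0,1\}^N\to[0,1]$, the probability that its verdict is correct given $X$. The learner chooses from a finite family $\mathcal A$. Under a competency vector $y$, the accuracy and gap of $a$ are
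$$r_a(y)=\mathbb E_y f_a(X),\qquad \Delta_a(y)=\max_{b\in\mathcal A}r_b(y)-r_a(y).$$
The function $r_a$ is multilinear, and $|\partial_i r_a|\le1$.

**Assumption 1. Singleton Committees:** For every $i$, the family $\mathcal A$ contains the rule $f(x)=x_i$.

This permits, for example, committees of at most $m$ members, multi-tier elections, and plurality votes when the law of the wrong answers is known.

**Notation:** $C$ and $c$ denote positive absolute constants that may change between lines. We use $\|\cdot\|$ for Euclidean and operator norms, and write $u^S=\prod_{i\in S}u_i$. Products and quotients of vectors are coordinatewise. The map $\operatorname{clip}$ projects onto $[0,1]^N$.

### 2.1 Egalitarian and Weighted Majority Voting

For nonzero weights $\theta\in\mathbb R_+^N$, let $f_\theta(x)$ equal $1$, $1/2$ or $0$ according as $\sum_i\theta_i(2x_i-1)$ is positive, zero or negative. These rules form the family $\mathcal A_{\rm wm}$. Those with $\theta\in\{0,1\}^N$ are the egalitarian committees $\mathcal A_{\rm eg}$. All are *neutral*, meaning that $f(x)+f(\mathbf 1-x)=1$.

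The next lemma collects essentially known facts: the log-odds rule of Nitzan and Paroush [2] and the top-$k$ property from [1].

**Lemma 1. Optimal Rules under Perfect Information:** If $\max_i y_i\le1/2$ or $\max_i y_i=1$, the best singleton is optimal in both families. Otherwise:

- the weights $\theta_i^*=\max\{0,\log(y_i/(1-y_i))\}$ are optimal in $\mathcal A_{\rm wm}$;
- some optimal committee consists of the top $k$ experts, all with $y_i>1/2$.

(Proof in Appendix A.1.)

### 2.2 Local Expansion of the Accuracy

Fix $q\in(0,1)^N$ and put $\sigma_i=\sqrt{q_i(1-q_i)}$. The functions $((x-q)/\sigma)^S$, for $S\subseteq[N]$, form an orthonormal basis under competencies $q$ [15]. Let $\hat f_a(S)$ be the coefficients of $f_a$ in this basis, and set
$$\phi_a=(\hat f_a(\{i\}))_{i\le N},\qquad \psi_a=(\hat f_a(S))_{|S|\ge2}.$$
Independence and Parseval's identity give
$$r_a(q+\sigma u)=\sum_S\hat f_a(S)u^S,\qquad \|\phi_a\|^2+\|\psi_a\|^2\le r_a(q)(1-r_a(q))\le\tfrac14. \tag{1}$$
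In particular, $\phi_{a,i}=\sigma_i\partial_i r_a(q)$. We compare competency vectors in the metric $H$ defined by
$$H(y,z)^2=\sum_i\Big[(\sqrt{y_i}-\sqrt{z_i})^2+(\sqrt{1-y_i}-\sqrt{1-z_i})^2\Big].$$

**Lemma 2. Dimension-Free Linearization:** For every rule $a$, every $y\in[0,1]^N$ and every $z\in\mathbb R^N$,
$$\big|r_a(\operatorname{clip}(y+\sigma z))-r_a(y)-\langle\phi_a,z\rangle\big|\le C\big(H(y,q)^2+\|z\|^2\big).$$
(Proof in Appendix A.2.)

## 3 Online Learning

Earlier analyses of learned voting rules observe individual answers [1, 3, 4]. With aggregate feedback, one can treat each committee as an arm. The MOSS algorithm has regret $O(\sqrt{kT})$ on $k$ arms [5], which gives $O(\sqrt{2^NT})$. Methods for subset selection avoid this exponential factor when rewards are additive [6], or by accepting a $T^{2/3}$ rate [7, 8]. DART [9] attains $\sqrt T$ for subsets of a fixed size under a bi-Lipschitz condition. Majority voting has no uniform constant in that condition, since a member may almost never be pivotal.

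The closest approach is GO-UCB [10], which explores and then linearizes a smooth $d$-parameter model. Its regret is $\tilde O(d^2\sqrt T/\mu)$, where the curvature $\mu$ is of order $1/N$ for uniform singleton exploration. Even a careful use of linearization leaves a gap. Testing each expert $n$ times costs $Nn$ and leaves a nonlinear remainder of order $N/n$. Misspecified linear bandits amplify this remainder by $\sqrt N$ [11], so the resulting bound is about $N^{5/4}\sqrt T$. We remove the amplification by using the bound on $\|\psi_a\|$ in (1).

Several ingredients come from earlier work. Heavy regularization outside an estimated subspace appears in [12]. Our design iteration is of Wynn's type [14], and our update is a one-step estimator in the manner of Le Cam. Gopalan [13] obtained oracle-efficient $O(d\sqrt T)$ regret for exactly linear rewards. Freezing the sampling mean, measuring error by a convex function such as $\Psi$ below, and comparing that error with a Gaussian are ideas from that work.

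**Notion of Regret:** In round $t$ the learner selects $a_t$ and observes only $Y_t\sim\operatorname{Bernoulli}(f_{a_t}(X_t))$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t}(p).$$

### 3.1 Pilot, Design and Correct (PDC)

The algorithm works in epochs indexed by $n=N,2N,4N,\dots$, with target accuracy $\varepsilon=N/n$. Each epoch expands the rules around a new pilot estimate $q$. Define
$$g_a=(\sqrt n\,\phi_a,\ \sqrt N\,\psi_a),\qquad\text{so that }\|g_a\|^2\le n/4.$$
Let $\Pi$ extract the first $N$ coordinates. For a distribution $\pi$ over rules, put
$$M_\pi=\sum_a\pi(a)g_ag_a^\top,\qquad A_\pi=I+M_\pi,\qquad B_\pi=\Pi A_\pi^{-1}\Pi^\top.$$
Thus $0\prec B_\pi\preceq I_N$. Given the current estimate $\hat p$ and such a matrix $B$, we use one of two selection methods.

- **Optimistic selection** maximizes $r_a(\hat p)+\phi_a^\top B\phi_a$.
- **Sampled selection** draws independent $\gamma\sim\mathcal N(0,I_N)$ and $\Lambda$, where $\mathbb P(\Lambda\ge s)=s^{-4}$ for $s\ge1$. It sets $z=n^{-1/2}\Lambda B^{1/2}\gamma$ and returns a rule with $\Delta_a(\operatorname{clip}(\hat p+\sigma z))\le\varepsilon$.

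Sampled selection only has to solve the problem with known competencies.

**Algorithm 1 (PDC).** Start with $\hat p=(1/2,\dots,1/2)$. For $n=N,2N,4N,\dots$:

1. **Pilot.** Play each singleton $n$ times. If expert $i$ succeeds $k_i$ times, set $q_i=(k_i+1)/(n+2)$.
2. **Design, without playing.** Let $\pi_0$ be a point mass at a rule with $\Delta_a(\hat p)\le\varepsilon$. For $0\le j<n^2$, select $b_j$ using $B_j=B_{\pi_j}$, and set $\pi_{j+1}=(1-\frac1n)\pi_j+\frac1n\mathbf 1_{b_j}$. Draw $J$ uniformly from $\{0,\dots,n^2-1\}$ and put $\pi=\pi_J$.
3. **Vote.** Play $n^2$ rules $a_t$ drawn independently from $\pi$, observing $Y_t$.
4. **Probe.** Play each singleton $n$ more times. Let $\bar p$ be the success frequencies in these rounds.
5. **Correct.** Summing over the rounds of Step 3, replace $\hat p$ by
$$\hat p^+=\operatorname{clip}\big(\bar p+n^{-1/2}\sigma\,\Pi A_\pi^{-1}G\big),\qquad G=\frac1n\sum_t g_{a_t}\big(Y_t-r_{a_t}(\bar p)\big).$$

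Within an epoch we drop the subscript $\pi$. We write $\hat\Delta_a=\Delta_a(\hat p)$, fix a rule $\hat a$ with $\hat\Delta_{\hat a}=0$, and define
$$\delta=\frac{p-q}{\sigma},\qquad K=1+\frac{\|\delta\|^2}{\varepsilon},\qquad \Psi(z)=\max_a\big[\langle\phi_a-\phi_{\hat a},z\rangle-\hat\Delta_a\big].$$
The function $\Psi$ is convex, and $0\le\Psi(z)\le\|z\|$.

**Lemma 3. Coverage of the Design:** Every sequence $(b_j)$ in Step 2 satisfies
$$n^{-2}\sum_j\phi_{b_j}^\top B_j\phi_{b_j}\le19\varepsilon.$$
(Proof in Appendix A.3.)

**Lemma 4. Estimation Error:** In every epoch, $\hat p^+=\operatorname{clip}(p+\sigma u)$ with $u=n^{-1/2}B^{1/2}\omega$ for a random vector $\omega$, and
$$\mathbb EK^5\le C,\qquad \mathbb E\|\omega\|^2\le CN,\qquad \mathbb E\big[\|u\|^2+H(\hat p^+,p)^2\big]\le C\varepsilon.$$
(Proof in Appendix A.4.)

**Lemma 5. Accurate Comparisons at Low Cost:** Suppose that selection is optimistic, or that it is sampled and $p\in[1/8,1]^N$. Put $Z=\Psi(16u)+\Psi(-16u)$. In every epoch after the first,
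$$\mathbb E\sum_a\pi(a)\hat\Delta_a\le C\varepsilon,\qquad \mathbb EZ\le C\varepsilon.$$
(Proof in Appendix A.6.)

**Theorem 1. Regret Bound for Arbitrary Rules:** Under Assumption 1, PDC with optimistic selection satisfies
$$R_T\le CN\sqrt T\qquad\text{for all }T\text{ and all }p\in[0,1]^N.$$
With sampled selection, the same bound holds for $p\in[1/8,1]^N$.

*Sketch of Proof:* Lemmas 2 and 5 show that each epoch divides the error in the estimated gaps by four and adds $O(\varepsilon)$. The voting rounds therefore cost $O(n^2\varepsilon)=O(Nn)$, as do the singleton rounds. These costs form a geometric series. (Complete proof in Appendix A.7.)

### 3.2 Polynomial-Time Majority Voting

**Theorem 2. Efficient Regret Bound for Voting:** For each of $\mathcal A_{\rm eg}$ and $\mathcal A_{\rm wm}$, there is an algorithm which, given $T$, runs in time $\operatorname{poly}(N,T)$ and satisfies $R_T\le CN\sqrt T$ for every $p\in[0,1]^N$.

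Time here counts real arithmetic operations, roots, logarithms and scalar random draws.

*Sketch of Proof:* A short screening phase removes very weak experts, which Lemma 1 shows are unnecessary. Sampled selection then reduces to sorting or computing log-odds. The remaining steps need only inner products, which dynamic programming supplies. (Complete proof in Appendix A.8.)

### 3.3 Lower Bounds

**Theorem 3. Matching Lower Bound:** Let $\mathcal A$ be any family of neutral rules containing $\mathcal A_{\rm eg}$. For every learner and every $T\ge1$, some $p\in[1/4,3/4]^N$ gives
$$R_T\ge c\min\{T,N\sqrt T\}.$$

*Sketch of Proof:* As in lower bounds for linear bandits [16], we give each expert a small bias $\pm\lambda$. By (1), a verdict reveals only $O(\lambda^2)$ information about all the signs together. Strong data processing [17] turns this into a bound on the accuracy of any nonlinear rule. (Complete proof in Appendix A.9.)

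Since $R_T\le T$ always holds, Theorems 2 and 3 determine the minimax regret of both voting families.

**Theorem 4. Correlated Experts:** Let $\mathcal A$ be as in Theorem 3 and let $N$ be sufficiently large. For every learner and every $T$, there is a law of $X$ under which any $\lfloor N/2\rfloor$ experts are independent with competency $1/2$, and the regret against the best rule for that law satisfies
$$R_T\ge c\min\{T/\sqrt N,\ 2^{N/2}\sqrt T/N\}.$$

*Sketch of Proof:* We hide a parity in an unknown committee. A related construction is used for best-of-$K$ bandits in [18]. (Complete proof in Appendix A.10.)

For correlated experts, treating every committee as a separate arm is therefore optimal up to a factor $O(N)$.

## 4 Conclusion

One bit per round suffices to learn the best vote of independent experts with regret of order $N\sqrt T$, and no learner can do better once $T\ge N^2$. The same upper bound covers arbitrary nonlinear aggregation rules.

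We have not optimized the constants or the running time. Outside the two voting families, our guarantee for sampled selection needs competencies bounded away from zero. For committees of at most $m\ll N$ members, Theorem 1 applies but does not determine the best dependence on $m$.

## Appendix A: Proofs

### A.1 Proof for Lemma 1

The case $\max_i y_i=1$ is immediate.

**No competent expert:** Perturbing one positive weight slightly up and down writes any weighted vote as the average of two tie-free votes. For a tie-free vote, put $m(t)=r(t,\dots,t)$. The Margulis–Russo formula and the Poincaré inequality [15] give $t(1-t)m'\ge m(1-m)$. Thus $\log\frac m{1-m}-\log\frac t{1-t}$ is nondecreasing. It vanishes at $1/2$, so $m(t)\le t$ for $t\le1/2$. By monotonicity, $r(y)\le\max_i y_i$ whenever this maximum is at most $1/2$.

**Weighted votes:** Let $y_i'=\max\{y_i,1/2\}$. Under $y'$, the log-ratio of the probabilities of $x$ and $\mathbf 1-x$ is $\sum_i\theta_i^*(2x_i-1)$. Hence $\theta^*$ succeeds on the likelier member of each such pair, and is optimal among neutral rules under $y'$. For every $\theta$,
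$$r_\theta(y)\le r_\theta(y')\le r_{\theta^*}(y')=r_{\theta^*}(y).$$

**Committees:** By symmetry and monotonicity, the top $k$ experts form a best committee of size $k$. Suppose $k\ge2$ and the weakest member has competency at most $1/2$. If $k$ is odd, removing that member is equivalent to replacing it with a fair coin. If $k$ is even, the vote is the average of its $k$ leave-one-out majorities, and the best of these omits the weakest member. In both cases removal does not lower accuracy. Repeating it proves the claim. ∎

### A.2 Proof for Lemma 2

Put $d(w)=\sum_i\min\{w_i^2,\sigma_i|w_i|\}$. We first show that
$$\big|r_a(\operatorname{clip}(q+\sigma w))-r_a(q)-\langle\phi_a,w\rangle\big|\le2d(w). \tag{2}$$
Obtain $w'$ from $w$ by zeroing the coordinates with $|w_i|>\sigma_i$. Since $|\partial_i r_a|\le1$ and $|\phi_{a,i}|\le\sigma_i$, each such coordinate changes the left side by at most $2\sigma_i|w_i|$. The point $q+\sigma w'$ needs no clipping, because $\sigma_i^2\le\min\{q_i,1-q_i\}$.

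If $\|w'\|\le1$, then (1) bounds the remainder at $w'$ by
$$\|\psi_a\|\Big(\sum_{k\ge2}\|w'\|^{2k}/k!\Big)^{1/2}\le\|w'\|^2.$$
Otherwise the remainder is at most $1+\|w'\|/2\le2\|w'\|^2$. This proves (2).

Now take $w=(y-q)/\sigma$ and $t=|y_i-q_i|$. By symmetry assume $q_i\le1/2$, so $q_i\le2\sigma_i^2$. Then
$$(\sqrt{y_i}-\sqrt{q_i})^2\ge\frac{t^2}{8\sigma_i^2+2t}\ge\frac1{10}\min\{t^2/\sigma_i^2,t\}.$$
Thus $d(w)\le10H(y,q)^2$. Each summand of $d$ increases with $|w_i|$ and at most quadruples when $w_i$ doubles, so $d(w+z)\le4d(w)+4\|z\|^2$. Apply (2) to $w$ and $w+z$, and subtract. ∎

**Two further facts:** Since $(\sqrt s-\sqrt t)^2\le(s-t)^2/t$,
$$H(y,q)\le\|(y-q)/\sigma\|. \tag{3}$$
For laws $P,Q$ on a finite set and $0\le h\le1$, the triangle inequality gives
$$\mathbb E_Ph\le2\mathbb E_Qh+2\|\sqrt P-\sqrt Q\|^2. \tag{4}$$
The squared Hellinger distance $\|\sqrt P-\sqrt Q\|^2$ is at most $\mathrm{KL}(Q\|P)$. For product laws with competencies $y,z$, it is also at most $H(y,z)^2$.

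### A.3 Proof for Lemma 3

For every design, $I-A^{-1}\preceq I$ and $I-A^{-1}\preceq M$. Use the first bound on the first $N$ diagonal entries and the second on the rest. By (1),
$$\operatorname{tr}(I-A^{-1})\le N+N/4\le2N.$$
Also $0\le\log\det A\le\operatorname{tr}M\le n/4$.

Write $A_j=A_{\pi_j}$, $\ell_j=g_{b_j}^\top A_j^{-1}g_{b_j}\le n/4$, and $A'=I+(1-1/n)M_{\pi_j}$. Since $\log(1-x)\ge-2x$ on $[0,1/2]$,
$$\log\det A'-\log\det A_j\ge-\frac2n\operatorname{tr}(I-A_j^{-1})\ge-\frac{4N}n.$$
Since $A'\preceq A_j$, the matrix determinant lemma gives
$$\log\det A_{j+1}-\log\det A'\ge\log(1+\ell_j/n)\ge\frac{\ell_j}{2n}.$$
Summing yields $n^{-2}\sum_j\ell_j\le8N+1/2\le9N$. Finally, $(\sqrt n\phi_a,0)=g_a-(0,\sqrt N\psi_a)$, so
$$\phi_{b_j}^\top B_j\phi_{b_j}\le\frac2n\Big(\ell_j+\frac N4\Big).$$
Averaging over $j$ proves the lemma. ∎

### A.4 Proof for Lemma 4

**The pilot:** We have $(k_i+1)^{-10}\le10!/\prod_{j=1}^{10}(k_i+j)$. Summation against the binomial law gives
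$$\mathbb E\prod_{j=1}^{10}(k_i+j)^{-1}\le(np_i)^{-10}.$$
Together with $q_i\ge1/(n+2)$, this implies $\|1/q_i\|_{L^{10}}\le C/(p_i+1/n)$. Bernstein's inequality gives $\|(p_i-q_i)^2\|_{L^{10}}\le C(p_i+1/n)/n$.

The same bounds hold for $1-p_i$ and $1-q_i$. Put $v_i=p_i(1-p_i)$. Using $\sigma_i^{-2}=q_i^{-1}+(1-q_i)^{-1}$ and Hölder's inequality, we obtain
$$\|\delta_i^2\|_{L^5}\le C/n,\qquad \mathbb E[v_i/\sigma_i^2]\le C. \tag{5}$$
Minkowski's inequality now gives $\mathbb EK^5\le C$.

**An exact error formula:** Let $\mathcal G$ contain all information available at the end of Step 2. Define
$$e=\frac{\bar p-p}{\sigma},\qquad \xi=\big((\delta+e)^S-\delta^S\big)_{|S|\ge2},\qquad \zeta=\Big(\sqrt n\,e,\ \frac n{\sqrt N}\,\xi\Big).$$
By (1), $\langle g_a,\zeta\rangle=n(r_a(\bar p)-r_a(p))$. Steps 3 and 4 are independent given $\mathcal G$, so $\mathbb E[G\mid\mathcal G,\bar p]=-M\zeta$. Put $\Gamma=G+M\zeta$. The update has the asserted form, with
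$$u=n^{-1/2}\Pi A^{-1}(\zeta+\Gamma),\qquad \omega=U(\zeta+\Gamma),\qquad U=B^{-1/2}\Pi A^{-1}.$$
Moreover,
$$UU^\top+UMU^\top=UAU^\top=I_N. \tag{6}$$

**Second moments:** Given $\mathcal G$ and $\bar p$, the vector $\Gamma$ is a sum of $n^2$ independent centered terms. Since $|Y_t-r_{a_t}(\bar p)|\le1$, we get $\mathbb E\|U\Gamma\|^2\le\mathbb E\operatorname{tr}(UMU^\top)\le N$.

By (5), $n\mathbb E\|e\|^2\le CN$. Given the pilot, $(\delta+e)^S$ has mean $\delta^S$. Independence across experts therefore gives
$$\mathbb E\xi_S^2\le\prod_{i\in S}\mathbb E(\delta_i+e_i)^2\le(C/n)^{|S|}.$$
Hence $\mathbb E\|\xi\|^2\le\sum_{k\ge2}(C\varepsilon)^k/k!\le C'\varepsilon^2$, and $\mathbb E\|\zeta\|^2\le CN$. As $\|U\|\le1$ and $B\preceq I$, the bounds on $\omega$ and $u$ follow. Finally, (3) gives $H(\hat p^+,p)\le\|\delta+u\|+\|\delta\|$. ∎

### A.5 Two Moment Inequalities

**Lemma 6. Comparison with the Sampled Perturbation:** Let $\Phi:\mathbb R^N\to[0,\infty)$ be convex and Lipschitz, with $\Phi(0)=0$. Put $W=\mathbb E\Phi(\Lambda\gamma)$. For finitely many independent, bounded, centered vectors $V_k$,
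$$\mathbb E\Phi\Big(\sum_kV_k\Big)\le CW\Big(1+\Big\|\sum_k\mathbb EV_kV_k^\top\Big\|^2+\sum_k\mathbb E\|V_k\|^4\Big).$$

*Proof.* The function $\Phi$ is nondecreasing along rays from the origin. Hence $W\ge s^{-4}\mathbb E\Phi(s\gamma)$ for $s\ge1$.

Symmetrization and Jensen's inequality bound the left side by $\mathbb E\Phi(\sqrt{2\pi}\sum_k\gamma_kV_k)$, where the $\gamma_k$ are independent standard normal scalars. Given the $V_k$, the argument is Gaussian with covariance $2\pi Q$, where $Q=\sum_kV_kV_k^\top$. Put $s^2=\max\{1,2\pi\|Q\|\}$. Adding independent Gaussian noise to reach covariance $s^2I$ can only increase the conditional expectation, which is therefore at most $s^4W$.

Finally, bounding $\|Q-\mathbb EQ\|$ by the Frobenius norm gives $\mathbb E\|Q\|^2\le2\|\mathbb EQ\|^2+2\sum_k\mathbb E\|V_k\|^4$. ∎

**Lemma 7. Vector Form of Bonami's Lemma:** Let the $e_i$ be independent and centered, with $\|e_i\|_{L^4}\le\beta$. For fixed vectors $c_R$,
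$$\Big\|\sum_Re^Rc_R\Big\|_{L^4}^2\le\sum_R(4\beta^2)^{|R|}\|c_R\|^2.$$

*Proof.* If $\mathbb E[V'\mid V]=0$, expanding the fourth power gives
$$\mathbb E\|V+V'\|^4\le\mathbb E\big[\|V\|^4+8\|V\|^2\|V'\|^2+3\|V'\|^4\big].$$
By Cauchy–Schwarz, $\|V+V'\|_{L^4}^2\le\|V\|_{L^4}^2+4\|V'\|_{L^4}^2$. Write the polynomial as $F_0+e_NF_1$, where neither $F_0$ nor $F_1$ involves $e_N$, and induct on $N$. ∎

### A.6 Proof for Lemma 5

Each $b_j$ contributes total mass at most one to the later designs. Therefore
$$\mathbb E\sum_a\pi(a)\hat\Delta_a\le\varepsilon+\mathbb E\hat\Delta_{b_J}. \tag{7}$$

**Optimistic selection:** Put $w_j=\max_a[\phi_a^\top B_j\phi_a-\hat\Delta_a]\ge0$. The rule $b_j$ attains this maximum, so Lemma 3 gives $\mathbb E[w_J+\hat\Delta_{b_J}]\le19\varepsilon$. For every $a$,
$$16|\langle\phi_a,u\rangle|\le\phi_a^\top B\phi_a+64\|\omega\|^2/n\le\hat\Delta_a+w_J+64\|\omega\|^2/n.$$
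Applying this to $a$ and $\hat a$ gives $\Psi(\pm16u)\le2w_J+128\|\omega\|^2/n$. Both claims follow from (7) and Lemma 4.

**Sampled selection:** Put $\rho=\varepsilon K+H(\hat p,p)^2$. By (3), $H(\hat p,q)^2\le2\rho$. The pilot is independent of $\hat p$, so Lemma 4 for this epoch and the preceding one gives
$$\mathbb E\rho\le\mathbb E[K^4\rho]\le C\varepsilon. \tag{8}$$
Let $\Phi_j(x)=\Psi(n^{-1/2}B_j^{1/2}x)$, and let $W_j$ be the mean of $\Phi_j(\Lambda\gamma)$ over $\Lambda$ and $\gamma$ only. Let $z_j$ be the perturbation that produced $b_j$. Lemma 2 and the near-optimality of $b_j$ imply
$$\begin{aligned}\Psi(z_j)+\langle\phi_{\hat a},z_j\rangle+\hat\Delta_{b_j}&\le\langle\phi_{b_j},z_j\rangle+C(\rho+\|z_j\|^2)\\&\le\phi_{b_j}^\top B_j\phi_{b_j}+C(\rho+\Lambda^2\|\gamma\|^2/n).\end{aligned}$$
The perturbation is conditionally centered, and $\mathbb E\Lambda^2=2$. Averaging and applying Lemma 3 gives
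$$\mathbb E[W_J+\hat\Delta_{b_J}\mid\hat p,q]\le C\rho. \tag{9}$$
With (7) and (8), this proves the first claim. For the second we consider two cases.

**Case 1: some $p_i\ge1-\varepsilon$.** Applying (4) to this singleton gives $1-r_{\hat a}(\hat p)\le1-\hat p_i\le2\rho$. By (1) and (4),
$$\|\phi_a\|^2\le1-r_a(q)\le2(1-r_a(\hat p))+4\rho\le2\hat\Delta_a+8\rho.$$
Since $\langle\phi_a-\phi_{\hat a},z\rangle\le\frac12\|\phi_a\|^2+\frac12\|\phi_{\hat a}\|^2+\|z\|^2$, we get $\Psi(z)\le8\rho+\|z\|^2$. Thus $\mathbb EZ\le C\varepsilon$.

**Case 2: $1/8\le p_i<1-\varepsilon$ for every $i$.** Now $v_i\ge\varepsilon/8$. Let $E$ be the event $\varepsilon K\le c_0$, for a small absolute constant $c_0\le1$ chosen below. Markov's inequality gives $\mathbb P(E^c)\le C\varepsilon$. Since $Z\le32\|u\|$, Cauchy–Schwarz gives $\mathbb E[Z\mathbf 1_{E^c}]\le C\varepsilon$.

Condition on $\mathcal G$ and assume $E$, so that $\|\delta\|\le1$. We have $v_i\le\sigma_i^2+\sigma_i|\delta_i|$, and one of these two terms is at least $v_i/2$. Hence
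$$v_i/\sigma_i^2\le\max\{2,4\delta_i^2/v_i\}\le32K.$$
Write $\sqrt n\,e_i=\sum_{k=1}^ns_{ik}$, where $s_{ik}$ is the $k$-th centered probe outcome divided by $\sqrt n\,\sigma_i$. Then
$$\sum_k\mathbb Es_{ik}^2\le32K,\qquad \sum_k\mathbb Es_{ik}^4\le\frac{v_i}{n\sigma_i^4}\le\frac{(32K)^2}{nv_i}\le\frac{CK^2}N. \tag{10}$$
Thus $\beta^2:=\max_i\|e_i\|_{L^4}^2\le CK/n\le Cc_0$. Choose $c_0$ so that $16\beta^2\le1$.

For nonempty $R$, define $h_R=(\mathbf 1_{R\subseteq S}\,\delta^{S\setminus R})_{|S|\ge2}$. Then $\xi=\sum_{R\ne\emptyset}e^Rh_R$. Let $T_k$ be the matrix whose columns are the $h_R$ with $|R|=k$. Cauchy–Schwarz in each coordinate $S$, with $\binom{|S|}k\le2^{|S|}$, gives
$$\|T_k\|^2\le\sum_{j\ge\max\{0,2-k\}}2^{k+j}\frac{\|\delta\|^{2j}}{j!}.$$
In particular, $\|T_1\|^2\le13\|\delta\|^2$ and $\|T_k\|^2\le2^{k+3}$.

Define $Lx=(x,\varepsilon^{-1/2}T_1x)$, so that $\|L\|^2\le13K$. We split the error into three parts:
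$$\omega=\underbrace{UL(\sqrt n\,e)}_{\omega_1}+\underbrace{\frac n{\sqrt N}\sum_{|R|\ge2}e^R\,U(0,h_R)}_{\omega_2}+\underbrace{U\Gamma}_{\omega_3}.$$
Each part meets the requirements of Lemma 6.

- The vector $\omega_1$ is a sum of independent centered vectors, one for each $s_{ik}$. By (10), its covariance has norm at most $CK^2$, and the fourth moments of the summands total at most $CK^4$.
- The vector $\omega_2$ is centered, and we treat it as a single summand. By (6), $\|U\|_F^2\le N$, so $\sum_{|R|=k}\|U(0,h_R)\|^2\le N2^{k+3}$. Lemma 7 gives
$$\|\omega_2\|_{L^4}^2\le8n^2\sum_{k\ge2}(8\beta^2)^k\le CK^2.$$
- Given also $\bar p$, the vector $\omega_3$ is a sum of $n^2$ independent centered vectors of norm at most $n^{-1/2}$. Its covariance is at most $UMU^\top\preceq I$.

By convexity, $\Psi(\pm16u)\le\frac13\sum_{l=1}^3\Phi_J(\pm48\omega_l)$. Lemma 6 therefore gives $\mathbb E[Z\mid\mathcal G]\le CK^4W_J$ on $E$. The variable $K$ depends only on the pilot, so (9) and (8) yield
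$$\mathbb E[Z\mathbf 1_E]\le C\,\mathbb E[K^4\rho]\le C\varepsilon.\qquad∎$$

### A.7 Proof for Theorem 1

Define
$$D(y)=\max_a\max\{\Delta_a(y)-2\Delta_a(p),\ \Delta_a(p)-2\Delta_a(y)\}\in[0,1].$$
Consider an epoch after the first. The definition of $\Psi$ gives
$$16|\langle\phi_a-\phi_{\hat a},u\rangle|\le\hat\Delta_a+Z\le2\Delta_a(p)+D(\hat p)+Z.$$
Apply Lemma 2 with $y=p$ and $z=u$, and use (3). For every $a$,
$$\big|r_a(\hat p^+)-r_a(p)-\langle\phi_{\hat a},u\rangle\big|\le\frac{\Delta_a(p)}8+\tau,\qquad \tau=\frac{D(\hat p)+Z}{16}+C(\|\delta\|^2+\|u\|^2).$$
It follows that $\max_ar_a(\hat p^+)$ is within $\tau$ of $\max_ar_a(p)+\langle\phi_{\hat a},u\rangle$. Hence
$$|\Delta_a(\hat p^+)-\Delta_a(p)|\le\Delta_a(p)/8+2\tau,$$
and $D(\hat p^+)\le4\tau$. By Lemmas 4 and 5,
$$\mathbb ED(\hat p^+)\le\tfrac14\mathbb ED(\hat p)+C\varepsilon.$$
The target $\varepsilon$ halves in each epoch, and $D(\hat p)\le1=2\varepsilon$ at the start of the second. Induction gives $\mathbb ED(\hat p)\le C\varepsilon$ throughout.

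By Lemma 5, the expected regret of an epoch is at most
$$2Nn+n^2\,\mathbb E\Big[2\sum_a\pi(a)\hat\Delta_a+D(\hat p)\Big]\le CNn.$$
The first epoch has length $3N^2$ and obeys the same bound.

If $T\le N^2$, then $R_T\le T\le N\sqrt T$. Otherwise every epoch started by time $T$ has $n\le2\sqrt T$, and the geometric sum is at most $CN\sqrt T$. ∎

### A.8 Proof for Theorem 2

We may assume $T>N^2$.

**Screening:** Play each singleton $\lceil256\log(2T)\rceil$ times, at cost $O(N\sqrt T)$. By Hoeffding's inequality, all frequencies are within $1/16$ of their means, except with probability $1/T$. The exceptional event contributes at most one to the regret.

If all frequencies are below $3/8$, then all competencies are below $1/2$. A singleton is optimal by Lemma 1, and MOSS [5] on the singletons has regret $O(\sqrt{NT})$.

Otherwise retain the experts with frequency at least $1/4$. They all have competency at least $1/8$. They include the best expert and every expert with competency above $1/2$, so by Lemma 1 they support an optimal rule. If one expert remains, play it. Otherwise run PDC with sampled selection on the retained experts, and apply Theorem 1.

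**Selection:** For committees, sort the competencies and evaluate the $N$ top-$k$ committees.

For weighted votes, return the best singleton if no competency exceeds $1/2$. Otherwise cap the competencies at $1-1/(8n)$, which changes each accuracy by at most $\varepsilon/8$. Round the weights $\theta^*$ up to multiples of $1/(2n)$. This preserves their support and changes every tally by at most $\varepsilon/2$. The verdict therefore changes only on complementary pairs whose log-probability ratio in Appendix A.1 has absolute value at most $\varepsilon/2$. The resulting loss is at most $\tanh(\varepsilon/4)$. We obtain an $\varepsilon$-optimal rule whose weights, after scaling, are integers of size $O(n\log n)$.

**Linear algebra:** For two such rules, dynamic programming over the experts computes the joint law of their tallies under any competency vector in polynomial time. This gives $r_a$, the coefficients $\phi_{a,i}=\sigma_i\partial_ir_a(q)$, and
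$$\langle\psi_a,\psi_b\rangle=\mathbb E_q[f_af_b]-r_a(q)r_b(q)-\langle\phi_a,\phi_b\rangle.$$
Let $F$ have columns $\sqrt{\pi(a)}\,g_a$ over the support of a design. There are at most $n^2+1$ columns, and
$$A^{-1}=I-F(I+F^\top F)^{-1}F^\top.$$
Thus $B$ and $\Pi A^{-1}G$ can be computed from the vectors $\phi_a$ and the inner products above. A Cholesky factorization samples from $\mathcal N(0,B)$. Since $n\le2\sqrt T$, the total time is polynomial. ∎

### A.9 Proof for Theorem 3

Draw $s$ uniformly from $\{-1,1\}^N$, and set
$$p_i=\frac{1+\lambda s_i}2,\qquad \lambda=\frac1{200}\min\Big\{\sqrt{\frac NT},\frac1{\sqrt N}\Big\}.$$
We bound the regret averaged over $s$, so we may take the learner to be deterministic. The *advantage* of a rule is its accuracy minus $1/2$.

**Information in the verdicts:** Fix a rule with accuracy $r$ under $s$. Let $r^{(i)}$ be its accuracy after flipping $s_i$, so $|r-r^{(i)}|=\lambda|\partial_ir|$. The flip changes the probability of any $x$ by a factor of at most three, and only one of $r$ and $1-r$ can decrease. Hence $r^{(i)}(1-r^{(i)})\ge r(1-r)/3$. Apply (1) at $q=p$, where $\sigma_i^2\ge3/16$, to obtain
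$$\sum_i\mathrm{KL}\big(\operatorname{Ber}(r)\,\|\,\operatorname{Ber}(r^{(i)})\big)\le\frac{3\lambda^2\sum_i(\partial_ir)^2}{r(1-r)}\le16\lambda^2.$$
Let $\mathcal F$ be the history before round $t$, let $Q_s$ be its law given $s$, and let $s^{(i)}$ denote $s$ with sign $i$ flipped. Independence of the signs, convexity of KL and the chain rule give
$$I(\mathcal F;s)\le\sum_iI(\mathcal F;s_i\mid s_{-i})\le\frac12\sum_i\mathbb E\,\mathrm{KL}(Q_s\|Q_{s^{(i)}})\le8T\lambda^2.$$

**The learner's advantage:** A sign with mean $m$ has divergence
$$\kappa(m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}$$
from the uniform law, so $\kappa(\lambda m)\le\lambda^2\kappa(m)$. The vector $X=X_t$ is marginally uniform. Therefore
$$\begin{aligned}I(\mathcal F;X)&=\sum_iI(\mathcal F,X_{<i};X_i)\le\sum_iI(\mathcal F,s_{<i};X_i)\\&\le\lambda^2\sum_iI(\mathcal F,s_{<i};s_i)=\lambda^2I(\mathcal F;s).\end{aligned}$$
If $X$ were independent of $\mathcal F$, neutrality would give advantage zero. By Pinsker's inequality, the learner's expected advantage is at most $2\lambda^2\sqrt T\le\lambda\sqrt N/100$.

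**The best committee:** The accuracy of $k=2j+1$ voters with common competency $y$ has derivative $k\binom{2j}j(y(1-y))^j$. We have $\binom{2j}j4^{-j}\ge1/\sqrt{2k}$ and $(1-\lambda^2)^j\ge1/2$. Integrating from $1/2$ to $(1+\lambda)/2$ shows that $k$ experts with positive signs have advantage at least $\lambda\sqrt k/6$.

Let $k_+$ be the number of positive signs. The best advantage is at least $-\lambda/2$ if $k_+=0$, and at least $\lambda/2$ otherwise. The equally likely events $k_+=0$ and $k_+=N$ thus contribute a nonnegative total.

With probability at least $1/4$, we have $N/2\le k_+<N$. There is then an odd committee of at least $N/4$ positive experts. The expected best advantage is consequently at least $\lambda\sqrt N/48$.

Subtracting the learner's advantage, the average regret is at least
$$\frac{T\lambda\sqrt N}{100}=\frac{\min\{N\sqrt T,\,T\}}{20000}.\qquad∎$$

### A.10 Proof for Theorem 4

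Let $\mathcal S$ be the collection of odd subsets of size greater than $N/2$, and put $m=|\mathcal S|$. For large $N$, we have $m\ge2^{N-3}\ge60N$. For $S\in\mathcal S$ with $|S|=2j+1$, define
$$P_S(x)=2^{-N}\Big(1+(-1)^j\lambda\prod_{i\in S}(2x_i-1)\Big),\qquad \lambda=\min\Big\{\frac12,\sqrt{\frac m{60NT}}\Big\}.$$
Any $\lfloor N/2\rfloor$ coordinates are independent and uniform under $P_S$.

Take Fourier coefficients at $q=(1/2,\dots,1/2)$. A neutral rule has advantage $(-1)^j\lambda\hat f_a(S)$ under $P_S$. The majority vote of $S$ has coefficient $\frac12(-1)^j\binom{2j}j4^{-j}$ at $S$ [15, Section 5.3]. Its advantage is therefore at least $\lambda/(3\sqrt N)$.

As before, take the learner to be deterministic. Let $Q_S$ and $Q_0$ be the laws of its history under $P_S$ and under uniform $X$. All accuracies lie in $[1/4,3/4]$, so the chain rule and (1) give
$$\frac1m\sum_{S\in\mathcal S}\mathrm{KL}(Q_0\|Q_S)\le\frac{16\lambda^2}{3m}\sum_t\mathbb E_{Q_0}\sum_{S\in\mathcal S}\hat f_{a_t}(S)^2\le\frac{4T\lambda^2}{3m}.$$
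Applying (4) to $h=4\hat f_{a_t}(S)^2$ yields
$$\frac1m\sum_{S\in\mathcal S}\mathbb E_{Q_S}\big[4\hat f_{a_t}(S)^2\big]\le\frac{3(1+T\lambda^2)}m\le\frac1{10N}.$$
By Cauchy–Schwarz, the learner's advantage in each round, averaged over $S$, is at most $\lambda/(6\sqrt N)$. Some $S$ therefore gives regret at least $T\lambda/(6\sqrt N)$. Substituting the value of $\lambda$ proves the theorem. ∎
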